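# Exact solution of solvable monotone linear complementarity problems in $O(n^{3/2}\log(n\chi^*))$ kernel-based interior-point iterations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lesaja, Oganian, Williams, Iacob and Iqbal gave a kernel-based interior-point method (IPM) that finds an $\epsilon$-solution of a monotone linear complementarity problem (LCP) in $O(\sqrt n\log\frac n\epsilon)$ iterations. We remove the dependence on the accuracy. In the real-number model, every solvable monotone LCP can be solved exactly in $O(n^{3/2}\log(n\chi^*))$ iterations of that method, applied to auxiliary problems of dimension $O(n)$. Here $\chi^*\ge1$ bounds the entries of the principal pivot transforms of the matrix under the best symmetric diagonal scaling. The bound does not depend on the right-hand side, and it requires neither a starting point nor strict complementarity. The number $\chi^*$ never exceeds the circuit imbalance of the problem and can be arbitrarily smaller. The result extends to $P_*(\kappa)$-LCPs with known $\kappa$, with a bound that also depends on $\kappa$. We apply it to continuous Controlled Tabular Adjustment (CTA) of two-way tables.

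**Keywords** Linear Complementarity Problem, Interior-Point Methods, Kernel Functions, Exact Solution, Principal Pivot Transform, Controlled Tabular Adjustment

**AMS 2010 subject classifications** 90C33, 90C51

## 1. Introduction

Given $M\in\mathbf R^{n\times n}$ and $q\in\mathbf R^n$, $n\ge2$, the LCP asks for vectors $x,s$ with

$$s=Mx+q,\qquad x,s\ge0,\qquad xs=0.\tag{1}$$

Products and quotients of vectors are taken componentwise. The problem is monotone if $M$ is positive semidefinite, not necessarily symmetric. This class contains the optimality conditions of Linear Optimization (LO) and of convex Quadratic Optimization (QO).

Kernel-based IPMs were introduced by Peng, Roos and Terlaky [17] and developed further in [3, 15]. Lesaja et al. [14] proposed a kernel with a new logarithmic barrier term. From a well-centered strictly feasible point, their method finds an $\epsilon$-solution in $O(\sqrt n\log\frac n\epsilon)$ short steps or $O(n\log\frac n\epsilon)$ long steps. Other kernels reduce the second bound to $O(\sqrt n\log n\log\frac n\epsilon)$ [15, 17], and Ai and Zhang [1] attain the first bound in a wide neighborhood. All these bounds tend to infinity as $\epsilon\to0$. There are three main approaches to exact solutions.

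The first is to round an accurate iterate. This takes $O(\sqrt nL)$ iterations for rational data of length $L$ [13], and real data are treated in [11]. These bounds depend on $q$ and can be arbitrarily large for a fixed matrix.

The second goes back to Tardos [20], who solved LO in a number of operations that depends only on the integer constraint matrix. Granot and Skorin-Kapov [9] extended this to strictly convex QO. Frank and Tardos [8] obtained such bounds by replacing the data with equivalent data of limited length, again using integrality. For LO with a real $m\times n$ matrix $A$, Dadush, Natura and Végh [7] need $O(mn)$ calls to an approximate solver.

The third modifies the steps of the IPM. Vavasis and Ye [21] solve LO in $O(n^{3.5}\log(n+\bar\chi_A))$ iterations, where $\bar\chi_A$ is a condition number defined by all bases of $A$. Dadush, Huiberts, Natura and Végh [6] improved this to $O(n^{2.5}\log n\log(n+\bar\chi_A^*))$, where the star denotes the best column scaling; see also [2]. A recent preprint [19] states a strongly polynomial bound of $O(nm^2+m^{50})$ operations for LO. We know of no published bound of the Vavasis–Ye type for general monotone LCPs with real data.

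In this paper we show that the factor $\log\frac n\epsilon$ in the bounds of [14] can be replaced by $n\log(n\chi^*)$, with an exact solution as output. Every solvable monotone LCP is solved in

$$O\big(n^{3/2}\log(n\chi^*)\big)\ \text{ short steps}\qquad\text{or}\qquad O\big(n^{2}\log(n\chi^*)\big)\ \text{ long steps}.$$

The power of $n$ in the first bound is lower by one than in [6], although the problem class is larger. Moreover, $\chi^*$ is defined by *complementary* bases only. For LO it is at most $\bar\chi_A^*$. For a symmetric positive definite matrix it is at most the spectral condition number, whereas measures defined by all bases are unbounded even near the identity matrix.

The proof also covers $P_*(\kappa)$ matrices. There we use the usual step size, which costs a factor $1+\kappa$; a different trade-off between $n$ and $\kappa$ is studied in [16]. We work throughout with exact real arithmetic, including the square roots and logarithms used by kernel methods.

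The idea is as follows. The positive components of a solution have at most $n$ orders of magnitude. If the empty ranges between them were shortened, the IPM could pass through all of them quickly. These ranges are unknown, so we detect them during the run from one complementary basic solution per phase. We prove that the description of the ranges needs only $O(n)$ corrections.

Several ingredients are borrowed. Ordering variables by size comes from [21], and combining approximate solutions with proximity estimates comes from [7, 20]. Shortening the range of the data is in the spirit of [8], and our initial scaling is modeled on [6]. The contribution here is the adaptive compression for LCPs and its analysis by principal pivots alone.

Section 2 recalls the IPM. Section 3 treats principal pivots and compression functions and states the algorithm, which is analyzed in Section 4. Section 5 contains applications, and Section 6 concluding remarks.

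## 2. Barrier-based IPMs

Write $z=(x,s)\in\mathbf R^{2n}$, $\operatorname{gap}(z)=x^Ts$ and $W=\{(x,Mx):x\in\mathbf R^n\}$. The all-ones vector is $e$. The partner of an index $i\in\{1,\dots,2n\}$ is $i'=i\pm n$. A set of indices is *unpaired* if it contains no pair $\{i,i'\}$.

Put $t_\pm=\max\{\pm t,0\}$ and $\gamma=1+4\kappa$, where $\kappa\ge0$. We assume throughout that $M$ is a $P_*(\kappa)$ matrix [12], that is,

$$\sum_i(w_iw_{i'})_-\le\gamma\sum_i(w_iw_{i'})_+\qquad\text{for all }w\in W.\tag{2}$$

The monotone case is $\gamma=1$.

**Lemma 2.1**

(i) If $z,p\ge0$ and $z-p\in W$, then $\sum_{i=1}^{2n}z_ip_{i'}\le\gamma(\operatorname{gap}(z)+\operatorname{gap}(p))$.

(ii) If $g,h\in W$ and $g$ has unpaired support, then $\sum_i(g_ih_{i'})_+\le\gamma\sum_i(g_ih_{i'})_-$.

*Proof*
(i) For $i\le n$ let $G_i=z_iz_{i'}+p_ip_{i'}$ and $\pi_i=(z_i-p_i)(z_{i'}-p_{i'})\le G_i$. The left side equals $\sum G_i-\sum\pi_i$. By (2), this is at most $\sum G_i+(\gamma-1)\sum(\pi_i)_+\le\gamma\sum G_i$.

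(ii) Apply (2) to $g-th$, divide by $t$, and let $t\downarrow0$. In each pair at most one of $g_ih_{i'}$ and $g_{i'}h_i$ is nonzero. □

By (i), any two solutions $z,p$ of (1) satisfy $z_ip_{i'}=0$ for all $i$. Hence the solution set is convex.

The kernel function of [14] is

$$\psi(t)=\frac{t^2-1}2+2\ln\frac{1+t}{2t}.\tag{3}$$

For a strictly feasible point and $\mu>0$, let $v=\sqrt{xs/\mu}$, $\Psi(v)=\sum_i\psi(v_i)$ and $\delta=\frac12\|\nabla\Psi(v)\|$. The point is the *$\mu$-center* if $v=e$.

Fix $\theta\in(0,1)$ and $\tau\ge1$. An outer iteration multiplies $\mu$ by $1-\theta$. Then, while $\Psi(v)>\tau$, the method solves

$$\Delta s=M\Delta x,\qquad d_x+d_s=-\nabla\Psi(v),\qquad d_x=\frac{v\Delta x}{x},\quad d_s=\frac{v\Delta s}{s},$$

and moves along $(\Delta x,\Delta s)$. We use the step size $\tilde\alpha=1/(260\gamma\delta^2)$. An *iteration* always means one such Newton step.

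To stop at a prescribed value $\mu=\nu$, we shorten the last update and continue the last inner loop until $\Psi(v)\le1$. Put

$$C=\frac{\gamma\,(\theta\sqrt n+\sqrt{2\tau})^2}{\theta(1-\theta)}.\tag{4}$$

The next lemma is the analysis of [14, 15] in the form that we need.

**Lemma 2.2**
Started at a $\mu^0$-center with $\mu^0\ge2\nu$, the method reaches a strictly feasible point with $\nu/16\le x_is_i\le16\nu$ for all $i$ in $O(C\log(\mu^0/\nu))$ iterations.

*Proof*
We use the following facts from [14, Lemma 3.8, (28), (36)]:

$$\psi(\sqrt{t_1t_2})\le\frac{\psi(t_1)+\psi(t_2)}2,\qquad\psi''(t)\le1+\frac4{t^2},\qquad\min_iv_i\ge\frac1{1+2\delta},\qquad\delta^2\ge\frac{\Psi(v)}2.$$

The positive components of $d_xd_s$ sum to at most $\delta^2$, so (2) gives $\|d_x\|^2+\|d_s\|^2\le4\gamma\delta^2$. If $\Psi(v)>1$, then $\delta>1/2$ and $v\ge e/(4\delta)$. Thus $v+td_x$ and $v+td_s$ are at least $e/(8\delta)$ for $0\le t\le\tilde\alpha$, and $\psi''\le260\delta^2$ in this range. The new vector $v$ is $\sqrt{(v+\tilde\alpha d_x)(v+\tilde\alpha d_s)}$, so the change in $\Psi$ is at most

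$$-2\tilde\alpha\delta^2+260\gamma\tilde\alpha^2\delta^4=-\frac1{260\gamma}.$$

After an update of $\mu$ we have $\Psi(v)\le\frac5{4(1-\theta)}(\theta\sqrt n+\sqrt{2\tau})^2$ by [14, (42)]. There are at most $\lceil\theta^{-1}\ln(\mu^0/\nu)\rceil$ updates, which gives the count. Finally, $\psi(1/4)>1$ and $\psi(4)>1$, so $\Psi(v)\le1$ implies $1/4\le v_i\le4$. □

Starting points come from a standard embedding [12]. Suppose that $K,\Lambda\ge1$ satisfy

$$\|\Lambda Me+q\|_\infty\le K\Lambda/2.\tag{5}$$

Put $\eta^0=K\Lambda e-\Lambda Me-q$ and $\zeta^0=K\Lambda^2e/\eta^0$. The components of $\zeta^0$ lie in $[2\Lambda/3,2\Lambda]$. We denote by $\operatorname{Box}(M,q,\Lambda)$ the following LCP of dimension $2n$:

$$s=Mx+\eta+q,\qquad\zeta=\Lambda e+\zeta^0-x,\qquad x,\eta,s,\zeta\ge0,\qquad xs=\eta\zeta=0.\tag{6}$$

Its $K\Lambda^2$-center is $(x,\eta,s,\zeta)=(\Lambda e,\eta^0,K\Lambda e,\zeta^0)$.

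The matrix of (6) is again $P_*(\kappa)$. Indeed, along a direction of (6) the products $\Delta x_i\Delta s_i$ and $\Delta\eta_i\Delta\zeta_i$ add up to $\Delta x_i(M\Delta x)_i$, and the function $\gamma t_+-t_-$ is subadditive.

## 3. Principal pivots, compression functions and their properties

### 3.1. Principal pivots

A *complementary basis* is a set $B$ with one index from each pair, such that the coordinates in its complement $N$ parametrize $W$. The equation $s=Mx+q$ then reads

$$z_B=\bar z_B+Tz_N.\tag{7}$$

We set $\bar z_N=0$ and call $\bar z$ the *basic solution*. It need not be nonnegative. The matrix $T=(T_{ij})_{i\in B,\,j\in N}$ is a principal pivot transform of $M$ [5]. For $j\in N$, let $w^j\in W$ be the vector whose nonbasic part is the $j$-th unit vector. Thus $w^j_i=T_{ij}$ for $i\in B$.

**Definition 3.1**
The number $\chi=\chi(M)\ge1$ is the maximum of $\|w^j\|_\infty$ over all complementary bases and all $j\in N$. Further, $\chi^*=\inf_D\chi(DMD)$, where $D$ ranges over the positive diagonal matrices.

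The following property is known for sufficient matrices [10].

**Lemma 3.2**
Let $T_{ij}\ne0$, and suppose that $T_{ii'}=0$ or $T_{j'j}=0$. Then $T_{j'i'}\ne0$, and exchanging $\{i,j'\}$ for $\{i',j\}$ gives a complementary basis.

*Proof*
One of $w^{i'}$ and $w^j$ has unpaired support. Call it $g$ and the other $h$. The only products $g_lh_{l'}$ that can be nonzero are $T_{ij}$ and $T_{j'i'}$. Lemma 2.1(ii), applied to $\pm h$, shows that $T_{j'i'}\ne0$. The pivot block therefore has determinant $-T_{ij}T_{j'i'}\ne0$. □

This gives an *exchange rule* for any entry $T_{ij}\ne0$:

- $i$ can be made nonbasic while only $i'$, and possibly $j$, become basic;
- $j$ can be made basic while only $j'$, and possibly $i$, become nonbasic.

The next construction is the greedy algorithm for symmetric matroids [4].

**Lemma 3.3**
Let $u>0$ satisfy $u_iu_{i'}=\mu$ for all $i$. In $O(n^3)$ operations one can find a complementary basis with

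$$T_{ij}\ne0\ \Longrightarrow\ u_j\le u_i.\tag{8}$$

*Proof*
Choose from each pair an index with $u_l\ge\sqrt\mu$. List these as $l_1,\dots,l_n$ by nonincreasing $u_l$, and number the pairs accordingly. Start with $T=M$ and consider $p=1,\dots,n$ in turn. If $l_p$ is nonbasic and its column has a nonzero entry in a pair numbered at least $p$, make $l_p$ basic by the exchange rule. Earlier pairs are not exchanged.

If $l_p$ stays nonbasic, its column vanishes on all pairs numbered at least $p$. By Lemma 3.2, so does row $l_p'$. Later pivots involve only later pairs, so they preserve these zeros.

Now let $T_{ij}\ne0$ at the end, and let $p$ be the smaller of the numbers of the pairs of $i$ and $j$. Then $l_p$ is basic. If $l_p=i$, then $u_j\le u_i$. If $l_p=j'$, then $u_{i'}\le u_{j'}$, which is the same inequality. □

A vector $g$ *conforms* to $w$ if $g_iw_i>0$ whenever $g_i\ne0$. An *elementary vector* of a subspace is a nonzero vector of minimal support. Every vector in a subspace of dimension at most $n$ is a sum of at most $n$ conforming elementary vectors [18]. The number $\chi$ does not control all elementary vectors of $W$, but it controls those needed below.

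**Lemma 3.4**

(i) If an unpaired set $I$ contains the support of no nonzero vector of $W$, then $I$ lies in a complementary basis.

(ii) Every $w\in W$ with unpaired support is a sum of at most $n$ conforming vectors $g\in W$, each satisfying $\|g\|_\infty\le\chi|g_j|$ for all $j\in\operatorname{supp}g$.

(iii) Let $w\in W$, let $S$ be unpaired, and let $S_0\subseteq S$. There is $g\in W$ such that $g_{S_0}=0$, $g_S$ conforms to $w_S$, and $\|g-w\|_\infty\le\chi\|w_{S_0}\|_1$.

*Proof*
(i) Choose $B$ with $|B\cap I|$ maximal. If $j\in I\cap N$, then $w^j$ is not supported in $I$, so $T_{ij}\ne0$ for some $i\notin I$. Making $j$ basic increases $|B\cap I|$, a contradiction.

(ii) Decompose $w$ into conforming elementary vectors. Let $g$ be one of them and let $j\in\operatorname{supp}g$. By (i), some complementary basis contains $\operatorname{supp}g\setminus\{j\}$. For this basis $j$ is nonbasic and $g=g_jw^j$.

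(iii) Let $p$ be an elementary vector of the coordinate projection of $W$ onto $S$, and let $p_j\ne0$. We claim that $p$ extends to a vector of $W$ of maximum norm at most $\chi|p_j|$.

Put $Y=S\setminus\operatorname{supp}p$. Choose a complementary basis with $|N\cap Y|$ maximal and, subject to this, with $j\in N$ if possible. If a row $i\in B\cap S$ has a nonzero entry in a column outside $Y$, then $i$ can be made nonbasic without making any index of $Y$ basic. Hence the rows in $B\cap Y$ vanish outside the columns in $Y$.

If $j$ were basic, row $j$ would have a nonzero entry outside $Y$, because an extension of $p$ vanishes on $Y$ but not at $j$. We could then make $j$ nonbasic, contrary to our choice. So $j\in N$, and $w^j$ vanishes on $Y$. Since $p$ is elementary, $p=p_jw^j_S$, which proves the claim.

Now decompose $w_S$ into conforming elementary vectors of the projection. Extend each term whose support meets $S_0$, using an index $j\in S_0$, and subtract these extensions from $w$. □

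We call the summands in (ii) the *pieces* of $w$. The last lemma of this subsection reduces $\chi$ to a power of $\chi^*$.

**Lemma 3.5**
In $O(n^3)$ operations one can compute a positive diagonal $D$ with $\chi(DMD)\le6(\chi^*)^6$.

*Proof*
Write $[Q]$ for the absolute value of the principal minor on $Q\subseteq\{1,\dots,n\}$, with $[\emptyset]=1$. Join $i\ne j$ by an edge if $M_{ij}\ne0$ or $M_{ji}\ne0$. By Lemma 3.2, both entries are nonzero if an endpoint has a zero diagonal entry. Shortest paths have tridiagonal principal submatrices, and each minor used below has exactly one nonzero term in its expansion. We select some ratios of minors in each component of the graph.

*Components with a nonzero diagonal entry.* For each vertex $i$, take a shortest path $Q$ from $i$ to the set of vertices with nonzero diagonal entry. Select $[Q]/[Q\setminus i]$. Scaling multiplies this ratio by $D_{ii}^2$.

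*Other components.* Fix a root $r$ and put $\epsilon_i=(-1)^{\operatorname{dist}(r,i)}$. For $i\ne r$, take a shortest path $Q$ from $r$ to $i$. Select $[Q]/[Q\setminus\{r,i\}]$ if $\epsilon_i=-1$, and $[Q\setminus r]/[Q\setminus i]$ if $\epsilon_i=1$. Scaling multiplies this ratio by $D_{ii}^2D_{rr}^{-2\epsilon_i}$. If the component is not bipartite, also select $[\{i,j\}]/[\emptyset]$ for one edge with $\epsilon_i=\epsilon_j$.

Choose $D$ so that all selected ratios equal one for $DMD$, with $D_{rr}=1$ in the bipartite case. These equations are solved by taking square roots.

Let $M_0=D_0MD_0$ be any scaling, put $X=2\chi(M_0)^2$, and write $DMD=EM_0E$ with $E$ positive diagonal. By Tucker's formula [5], each selected ratio of $M_0$, and its reciprocal, is the absolute value of a principal minor of order at most two of a principal pivot transform of $M_0$. So these ratios lie in $[X^{-1},X]$.

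Consequently $E_{ii}^2\in[X^{-1},X]$ in components of the first kind, and $E_{ii}^2E_{rr}^{-2\epsilon_i}\in[X^{-1},X]$ in the others. In the bipartite case we may replace $E_{ii}$ by $E_{ii}E_{rr}^{-\epsilon_i}$ without changing $EM_0E$. In the nonbipartite case the additional ratio gives $E_{rr}^4\in[X^{-3},X^3]$. Thus we may take all $E_{ii}^2$ in $[X^{-5/2},X^{5/2}]$.

Scaling by $E$ multiplies each entry of a principal pivot transform by a number $E_{ii}^{\pm1}E_{jj}^{\pm1}$. Hence $\chi(DMD)\le X^{5/2}\chi(M_0)\le6\chi(M_0)^6$. □

### 3.2. Compression functions and the algorithm

Fix constants

$$H=100\gamma n\chi,\qquad K\ge H^{20},\qquad R=K^{15}.\tag{9}$$

The algorithm uses $K$ and $R$, but not $H$.

**Definition 3.6**
Let $\Sigma\subset(0,1]$ be a finite set containing $1$. Its elements are called *scales*. Put $Z=[1,\infty)\cup\bigcup_{\sigma\in\Sigma}[\sigma/R,R\sigma]$. The *compression function* of $\Sigma$ is

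$$f(t)=\exp\int_1^t\mathbf 1_Z(\xi)\,\frac{d\xi}\xi\quad(t>0),\qquad f(0)=0,\qquad f(-t)=-f(t).$$

A component $(\alpha,\beta)$ of $(0,\infty)\setminus Z$ is a *cut*. The constant value of $f$ on a cut is its *level*. The level of the lowest cut, for which $\alpha=0$, is denoted by $a_*$.

The function $f$ is piecewise linear with $O(|\Sigma|)$ parts, and we apply it to vectors componentwise. The following properties are immediate.

- On $(0,\infty)$, $f$ is continuous and nondecreasing, and $f(t)/t$ is nonincreasing. Hence $f(\lambda t)\le\lambda f(t)$ for $\lambda\ge1$.
- The ratio $f(t)/t$ is constant on every interval of $(0,\infty)$ that meets no cut. For a cut $(\alpha,\beta)$ this applies to $[\beta,R^2\beta]$ and, if $\alpha>0$, to $[\alpha/R^2,\alpha]$.
- The intervals $(\alpha/R,R\beta)$ of different cuts are disjoint and contain no scale.
- For $t>0$ we have $f(t)\ge a_*\ge R^{-2|\Sigma|}$.

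Until Step 8 of Section 4 we make the following assumption.

**(A)** *The constants satisfy (9), the solution set of (1) is nonempty and bounded, and a $K$-center $z^0\ge e/2$ is known.*

The algorithm is shown in Figure 1. For a vector $u$ and a basis satisfying (8), it uses

$$P(t)=\max\{|\bar z_i|:u_i\le t\},\qquad\max\emptyset=0.\tag{10}$$

The basic solution $\bar z$ is always computed from the true right-hand side $q$.

---

**Input:** an LCP and $K,z^0$ as in (A); parameters $\theta,\tau$.

Set $\Sigma:=\{1\}$, $\mu:=K$ and $z:=z^0$. Let $f$ be the compression function of $\Sigma$. **Repeat:**

1. Put $u_i:=\sqrt{\mu z_i/z_{i'}}$. Compute a basis $B$ by Lemma 3.3, together with $T$ and $\bar z$.
2. If $\mu\le a_*^2$, stop and return the following point $\tilde z$. For $j\in N$, let $\tilde z_j=\min\{\xi>0:f(\xi)\ge z_j\}$ if $u_j\ge K^6a_*$, and $\tilde z_j=0$ otherwise. Let $\tilde z_B=\bar z_B+T\tilde z_N$.
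3. *Mark* every cut whose level $a$ satisfies $f(P(K^9a))\ge a/K^2$. Let $m$ be the number of marked cuts. For each of them add the scale $P(K^{10}a)$ to $\Sigma$. Let $f^+$ be the new compression function.
4. Put $b:=f^+(\bar z)$, $\hat q:=b_B/u_B$ and $\hat M_{ij}:=T_{ij}u_j/u_i$, with rows and columns ordered by pairs. Put $\Lambda:=R^{2m+1}$.
5. Run the IPM of Section 2 on $\operatorname{Box}(\hat M,\hat q,\Lambda)$ from its known center to $\nu=1/K$. Call the result $(x,\eta,s,\zeta)$.
6. Set $z_N:=u_Nx$, $z_B:=u_Bs$, $\mu:=\mu/K$ and $f:=f^+$.

**Figure 1.** Barrier-based IPM with compression.

---

One pass through lines 1–6 is a *phase*. Since $u_iu_{i'}=\mu$, the scaling in line 4 divides all complementary products by $\mu$. Thus $\hat M$ is a $P_*(\kappa)$ matrix.

## 4. Analysis of the algorithm

The analysis has four parts.

- Steps 1–3 show that the basic solution reveals the magnitudes of a true solution.
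- Step 4 bounds the number of scales.
- Steps 5 and 6 show that each phase preserves three invariants.
- Steps 7 and 8 justify the rounding and count the iterations.

**Step 1:** *Fix a reference solution and state the invariants.*

For each of the $2n$ coordinates choose a solution that maximizes it, and let $z^*$ be the average of these solutions. Then $z^*$ is a solution, and

$$p\le2nz^*\quad\text{for every solution }p.\tag{11}$$

Put $y=f(z^*)$. This vector is nonnegative and complementary. We prove by induction that the following statements hold whenever line 1 has been executed.

**(I1)** $\mu/16\le z_iz_{i'}\le16\mu$ for all $i$.

**(I2)** There is $c\in y+W$ with $|c-z|\le z/K$.

**(I3)** If $a$ is the level of a cut and $y_j\ge a/K$, then $u_j\ge K^6a$.

Initially $u=z^0$, the only level is $1/R$, and $f(t)=\max\{t,1/R\}$ for $t>0$. So the invariants hold with $c=z^0+y-z^*$.

Assume now that they hold, and put $w=c-y\in W$. We have $u/4\le z\le4u$ and $\operatorname{gap}(c)\le17n\mu$. Lemma 2.1(i) gives $y_ic_{i'}\le17\gamma n\mu$. Hence

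$$u/5\le c\le5u,\qquad y\le85\gamma nu\le Hu,\qquad|w|\le85\gamma nu.\tag{12}$$

Call an index $i$ *free* if $w_i\ge u_i/10$. If $i$ is not free, then $y_i>u_i/10$. In particular, $i'$ is free whenever $z_i^*>0$.

**Step 2:** *Truncate $w$ without making a free coordinate negative.*

**Lemma 4.1**
For every $t>0$ there is $g\in W$ such that $g_i=0$ whenever $u_i\le t$, $g_i\ge0$ for every free $i$, and $\|g-w\|_\infty\le H^6t$.

*Proof*
Let $S$ contain from each pair one index with $u_i\le\sqrt\mu$.

Suppose first that $t\le\sqrt\mu/H^2$. Apply Lemma 3.4(iii) with $S_0=\{i:u_i\le t\}$. By (12),

$$\|g-w\|_\infty\le85\gamma n^2\chi t\le H^2t/100\le\sqrt\mu/100.$$

Free coordinates in $S$ stay nonnegative by conformity. Those outside $S$ do so because $w_i\ge\sqrt\mu/10$.

Suppose next that $t\ge H^2\sqrt\mu$. Lemma 3.4(iii) with $S_0=S$ gives $\hat w\in W$ with unpaired support and $\|\hat w-w\|_\infty\le H^2\sqrt\mu/100\le t/100$. So $\hat w_i>0$ for every free $i$ with $u_i>t$. Obtain $g$ by deleting the pieces of $\hat w$ whose support meets $\{i:u_i\le t\}$. Then $g$ has the required zeros and signs, and

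$$\|g-\hat w\|_\infty\le\chi\sum_{u_i\le t}|\hat w_i|\le H^2t/100.$$

Hence $\|g-w\|_\infty\le H^2t$.

For the remaining values of $t$, apply the second case with the threshold $H^2\sqrt\mu$, which lies in $[t,H^4t]$. □

We call $g$ a *truncation at $t$*.

**Step 3:** *Compare the basic solution with the reference solution.*

Let $P^*(t)=\max\{z_i^*:u_i\le t\}$, again with $\max\emptyset=0$.

**Lemma 4.2**
For all $t>0$ we have $P(t)\le HP^*(t)$ and $P^*(t)\le KP(Kt)$.

*Proof*
The first inequality follows from $\bar z_B=z_B^*-Tz_N^*$ and (8). For the second, fix $l$ with $z_l^*>0$. It suffices to prove that $z_l^*\le H^3P(H^{14}u_l)$.

Put $d=z^*-\bar z\in W$, and let $h$ be a truncation at $u_{l'}/H^7$. Then

$$h_{l'}>0,\qquad z_i^*>0\Rightarrow h_{i'}\ge0,\qquad h_{i'}\ne0\Rightarrow u_i<H^7u_l.\tag{13}$$

*Case I: $u_l\le\sqrt\mu/H^7$.* The support of $h$ lies in $\{i:u_i>\sqrt\mu\}$, so it is unpaired. Take a piece $g$ of $h$ with $g_{l'}>0$, and rescale it so that $g_{l'}=1$. Put $\pi=P(H^7u_l)$. By (13), every product $g_{i'}d_i$ is at least $-\chi\pi$. At most $n$ of these products are nonzero, and $g_{l'}d_l\ge z_l^*-\pi$. Lemma 2.1(ii) gives

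$$z_l^*\le(1+\gamma n\chi)\pi\le HP(H^7u_l).$$

*Case II: $u_l>\sqrt\mu/H^7$.* Put $\pi=P(H^{14}u_l)$. Every pair contains an index $i$ with $|d_i|\le2H\pi$. If one of its indices has $u_i\le\sqrt\mu/H^7$, this follows from Case I. Otherwise both indices satisfy $u_i<H^7\sqrt\mu<H^{14}u_l$, and we take one with $z_i^*=0$.

Apply Lemma 3.4(iii) to $d$, with $S=S_0$ consisting of these $n$ indices. We obtain $\hat d\in W$ with unpaired support and $\|\hat d-d\|_\infty\le2n\chi H\pi$. Therefore

$$|\hat d_i-z_i^*|\le H^2\pi\qquad\text{whenever }u_i\le H^{14}u_l.$$

Suppose that $z_l^*>H^3\pi$. Then $\hat d$ has a piece $g$ with $g_l\ge z_l^*/(2n)$. On the support of $g$ we have

$$|\hat d_i|\ge|g_i|\ge z_l^*/(2n\chi)>H^2\pi.$$

So every $i\in\operatorname{supp}g$ with $u_i\le H^{14}u_l$ satisfies $z_i^*>0$ and $g_i>0$. By (13), all products $g_ih_{i'}$ are nonnegative, and $g_lh_{l'}>0$. This contradicts Lemma 2.1(ii). □

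**Step 4:** *Locate and count the new scales.*

Let $(\alpha,\beta)$ be a marked cut of level $a$. Put $\sigma=P(K^{10}a)$, $\xi_0=P^*(K^9a)$ and $\xi_1=P^*(K^{10}a)$. The marking rule and Lemma 4.2 give $f(\xi_0)\ge a/K^3$, and (12) gives $f(\xi_1)\le K^{11}a$. Thus $\xi_0$ and $\xi_1$ are positive components of $z^*$, and

$$\alpha/K^3\le\xi_0\le\xi_1\le K^{11}\beta,\qquad\xi_0/K\le\sigma\le K\xi_1.\tag{14}$$

In particular, $0<\sigma<R\beta\le1$. The interval $[\sigma/R,R\sigma]$ lies in $[\alpha/R^2,R^2\beta]$, so it meets no other cut. Unmarked cuts are therefore unchanged. The marked cut is replaced by whichever of $(\alpha,\sigma/R)$ and $(R\sigma,\beta)$ are nonempty.

Let $G$ be a smallest nonempty set of positive numbers such that every positive component of $z^*$ is within a factor $K$ of an element of $G$. Put $k=|G|$. Clearly $k\le n$.

**Lemma 4.3**
At most $2k-1$ scales are added during the whole run.

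*Proof*
Consider the $k$ intervals $[\rho/K^2,K^2\rho]$, $\rho\in G$, and the $k-1$ closed intervals between consecutive elements of $G$.

For a new scale $\sigma$, choose $\rho_0,\rho_1\in G$ within a factor $K$ of $\xi_0,\xi_1$, respectively. By (14), $\rho_0/K^2\le\sigma\le K^2\rho_1$. So either $\sigma$ is within a factor $K^2$ of $\rho_0$ or $\rho_1$, or else $\rho_0<\sigma<\rho_1$.

In both cases $\sigma$ lies in one of our intervals that is contained in $(\alpha/R,R\beta)$. This interval contained no scale before the phase, and it receives no other scale in the phase. Each of the $2k-1$ intervals is thus used at most once. □

**Step 5:** *Construct a positive point of the new compressed problem.*

Put $y^+=f^+(z^*)$, and $\omega(\xi)=f^+(\xi)/f(\xi)$ for $\xi>0$. Let $\omega(0)$ be the limit at zero. The function $\omega$ is nondecreasing, takes values in $[R^{-2m},1]$, and varies only on the old cuts.

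For an old cut $I=(\alpha,\beta)$, let $a_I$ be its level and put $\omega_I=\omega(\beta)-\omega(\alpha)\ge0$. Then $\omega(0)+\sum_I\omega_I=1$. Define

$$\Omega(t)=\omega(0)+\sum_{a_I<t}\omega_I,\qquad\ell_i=\Omega(u_i)u_i.$$

We have $R^{-2m}u\le\ell\le u$, and $u_j\le u_i$ implies $\ell_j\le\ell_i$. For $\xi>0$,

$$\Omega(f(\xi))\le\omega(\xi)\le\omega(0)+\sum_{a_I\le f(\xi)}\omega_I.\tag{15}$$

**Lemma 4.4**

(i) $y^+\le H\ell$.

(ii) If $a^+$ is the level of a cut of $f^+$ and $y_j^+\ge a^+/K$, then $\ell_j\ge K^8a^+$.

(iii) There is $\tilde c\in y^++W$ with $\ell/12\le\tilde c\le2H^6u$.

*Proof*
(i) Let $z_j^*>0$. By (I3), $a_I\le y_j$ implies $a_I<u_j$. Hence $\omega(z_j^*)\le\Omega(u_j)$ by (15). Now use $y_j\le Hu_j$.

(ii) Let the new cut be $(\alpha^+,\beta^+)$. It lies in an old cut $(\alpha,\beta)$ of level $a$. The hypothesis gives $z_j^*>0$ and $z_j^*\ge\alpha^+/K$. So $y_j\ge a/K$, and $u_j\ge K^6a$ by (I3). From (15) we get $\Omega(u_j)\ge\omega(\beta)$, and therefore

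$$\frac{\ell_j}{a^+}\ge\frac{f^+(\beta)}{a^+}\cdot\frac{u_j}a.$$

The first factor is at least $1$, and the second is at least $K^6$. There are three cases.

- The old cut is unmarked. If $u_j\le K^8a$, Lemma 4.2 would give $y_j\le Kf(P(K^9a))<a/K$. Hence $u_j>K^8a$.
- The new cut is $(R\sigma,\beta)$. Then $z_j^*\ge R\sigma/K>K\sigma\ge P^*(K^9a)$, so $u_j>K^9a$.
- The new cut is $(\alpha,\sigma/R)$. By (14), $\beta\ge K^3\sigma/R$, so $f^+(\beta)\ge K^3a^+$.

In each case the product is at least $K^8$.

(iii) Let $g^I$ be a truncation at $a_I/H^7$, so that $\|g^I-w\|_\infty\le a_I/H$. Put

$$\tilde c=y^++\omega(0)w+\sum_I\omega_Ig^I.$$

If $g_i^I\ne0$, then $a_I<H^7u_i$, and so $|g_i^I|\le(H+H^6)u_i$. This proves the upper bound.

For the lower bound, fix $i$. If $a_I<u_i$, then $g_i^I\ge w_i-u_i/100$. If $a_I\ge u_i$, then $g_i^I\ge0$. This is clear when $i$ is free. When $i$ is not free, (I3) gives $u_i<10y_i<10a_I/K$, and then $g_i^I=0$. Consequently

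$$\tilde c_i\ge y_i^++\Omega(u_i)(w_i-u_i/100).$$

If $i$ is free, the right side is at least $\ell_i/12$. Otherwise $y_i>u_i/10$. Then every level $a_I<u_i$ satisfies $y_i\ge a_I/K$, and hence $a_I\le u_i/K^6<y_i$ by (I3). By (15), $y_i^+\ge\Omega(u_i)y_i$. Thus $\tilde c_i\ge\Omega(u_i)(c_i-u_i/100)\ge\ell_i/12$. □

**Step 6:** *Bound the error in the right-hand side and restore the invariants.*

The algorithm does not know the affine space $y^++W$ and uses $b+W$ in its place. The two spaces are close.

**Lemma 4.5**
There is a vector $r$ with $y^++r\in b+W$ and $|r|\le\ell/(24K^3)$.

*Proof*
Put $r_N=0$ and, for $i\in B$,

$$r_i=f^+\Big(z_i^*-\sum_jT_{ij}z_j^*\Big)-\Big(f^+(z_i^*)-\sum_jT_{ij}f^+(z_j^*)\Big).$$

Then $y^++r\in b+W$. Fix $i\in B$. Let $\xi=z_l^*$ be the largest among $z_i^*$ and the $z_j^*$ with $T_{ij}\ne0$. By (8), $\ell_l\le\ell_i$. We may assume that $\xi>0$. All arguments of $f^+$ above are at most $(1+n\chi)\xi\le K\xi$ in absolute value.

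Suppose that $[\xi/K^4,K\xi]$ meets a cut of $f^+$, of level $a^+$. Then $a^+/K\le y_l^+\le K^4a^+$, so $y_l^+\le\ell_l/K^4$ by Lemma 4.4(ii). Hence $|r_i|\le2(1+n\chi)y_l^+\le H\ell_i/K^4$.

Otherwise $f^+(t)=\lambda t$ on this interval for some $\lambda>0$. Then $|f^+(t)-\lambda t|\le y_l^+/K^4$ for all $|t|\le K\xi$. The linear parts cancel in $r_i$, and Lemma 4.4(i) gives $|r_i|\le(2+n\chi)y_l^+/K^4\le H^2\ell_i/K^4$.

Since $K\ge24H^2$, the lemma follows. □

The point $p=\tilde c+r$ lies in $b+W$ and satisfies $\ell/24\le p\le H^7u$. By (8), $|\hat M_{ij}|\le\chi$. By Lemma 4.2 and (12), $|b_i|\le f(HP^*(u_i))\le H^2u_i$. Thus condition (5) holds in line 5.

The point with $x=p_N/u_N$, $s=p_B/u_B$ and $\eta=0$ is feasible for that box problem. It has $\zeta\ge\Lambda e/2$ and gap at most $nH^{14}$. The point computed in line 5 has gap at most $32n/K$. Let $\eta$ now refer to the computed point, and let $z^+$ be the iterate formed in line 6. Lemma 2.1(i) gives

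$$\frac1\mu\sum_iz_{i'}^+p_i+\frac\Lambda2\|\eta\|_1\le2\gamma nH^{14}\le\frac{H^{15}}{50}.\tag{16}$$

Lemma 2.2 gives (I1) for $z^+$ and $\mu/K$. Together with (16), this yields

$$z_i^+\ge\frac\mu{16Kz_{i'}^+}\ge\frac{3p_i}{KH^{15}}\ge\frac{4\ell_i}{K^2}.$$

The next vector $u$ is therefore at least $\ell/K^2$, and (I3) follows from Lemma 4.4(ii).

Finally, (16) and $\Lambda=R^{2m+1}$ give $u_B\eta\le\ell_B/(2K^3)$. Subtracting $u_B\eta$ from the basic part of $z^+$ produces a point of $b+W$. Subtracting $r$ as well produces $c^+\in y^++W$ with $|c^+-z^+|\le\ell/K^3\le z^+/K$. This is (I2), and the induction is complete.

**Step 7:** *Verify the rounding.*

**Lemma 4.6**
If $\mu\le a_*^2$, the point $\tilde z$ in line 2 solves (1).

*Proof*
Let $J=\operatorname{supp}z^*$. For $j\in J$ we have $y_j\ge a_*$, and hence $u_j\ge K^6a_*$ by (I3). We first show that

$$u_j<H^{10}\max\{y_j,a_*\}\qquad\text{for all }j.\tag{17}$$

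Suppose that (17) fails for $j$. Then $j$ is free. A truncation $h$ at $u_j/H^7$ has $h_j>0$. The set $J\cup\operatorname{supp}h$ is unpaired, because $u_i>\sqrt\mu$ on it. Take a piece $g$ of $h$ with $g_j>0$, rescaled so that $g_j=1$.

If $g_i<0$, then $i$ is not free, so $y_i>u_i/10>u_j/(10H^7)\ge Hy_j$. This implies $z_i^*>Hz_j^*$. Since $\|g\|_\infty\le\chi$, the vector $z^*+tg$ is nonnegative for some $t>2nz_j^*$. It is then a solution, contrary to (11). This proves (17).

It follows that $J=\{j:u_j\ge K^6a_*\}$, so $\tilde z$ vanishes on $N\setminus J$. For $i\in B$ we have

$$\tilde z_i=z_i^*+\sum_jT_{ij}(\tilde z_j-z_j^*),\qquad c_i=y_i+\sum_jT_{ij}(c_j-y_j).\tag{18}$$

If $i\notin J$, then by (8) only indices $j\notin J$ occur, and $\tilde z_i=0$.

Let $i\in B\cap J$. By (17), any level $a\le Hu_i$ satisfies $y_i\ge a/K$, and hence $a\le u_i/K^6$ by (I3). So $f(\xi)=\lambda\xi$, for some $\lambda>0$, wherever $u_i/K^6<f(\xi)\le Hu_i$. Consequently

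$$|f(\xi)-\lambda\xi|\le u_i/K^6\qquad\text{whenever }\xi\ge0\text{ and }f(\xi)\le Hu_i.$$

By (8) and (12), this applies to $z_i^*$ and to every $z_j^*$ with $T_{ij}\ne0$.

For these $j$ we also have $|\lambda\tilde z_j-c_j|\le5u_i/K$. If $j\in J$, this follows from $f(\tilde z_j)=z_j\le4u_i$ and (I2). If $j\notin J$, it follows from $c_j\le5u_j<5H^{10}a_*$.

Now (18) gives $|\lambda\tilde z_i-c_i|\le7n\chi u_i/K<c_i$, so $\tilde z_i>0$. Thus $\tilde z$ satisfies (7), is nonnegative, and has the unpaired support $J$. □

**Step 8:** *Remove assumption (A) and derive the iteration bounds.*

By Lemma 4.3, $|\Sigma|\le2k$, so $a_*^2\ge K^{-120k}$ at all times. Each phase divides $\mu$ by $K$, and hence there are at most $120k+1$ phases. In line 5 the barrier parameter decreases by the factor $K^2\Lambda^2=K^{32+60m}$. The values of $m$ sum to less than $2k$. By Lemma 2.2, the total number of iterations under (A) is

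$$O(Ck\log K).\tag{19}$$

**Theorem 4.7**
Let $M$ be a real $P_*(\kappa)$ matrix with $\kappa$ known, and suppose that (1) has a solution. Let $\theta\in(0,1)$ and $\tau\ge1$. The following statements hold in the real-number model.

(i) An exact solution can be computed, without a starting point or any knowledge of $\chi^*$, in

$$O\left(\frac{(1+\kappa)(\theta\sqrt n+\sqrt{2\tau})^2}{\theta(1-\theta)}\;n\log\big((1+\kappa)n\chi^*\big)\right)\tag{20}$$

iterations of the IPM with kernel (3), on problems of dimension $4n$. The total number of operations is $O(n^3)$ times this bound.

(ii) Suppose in addition that a number $\hat\chi\ge\chi(M)$ is known, that the solution is unique, and that its positive components lie in $k_0\ge1$ intervals of the form $[\xi,n\hat\chi\xi]$. Then $O(Ck_0\log((1+\kappa)n\hat\chi))$ iterations suffice. Neither $k_0$ nor the intervals need be known.

*Proof*
Assume first that some $K\ge(200\gamma n\chi(M))^{20}$ is known. Multiply $q$ by a positive number so that $\|q\|_\infty\le1/K$. We verify (A) for $\operatorname{Box}(M,q,1)$. Condition (5) holds, and all components of the known $K$-center are at least $1/2$.

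*The embedding does not increase $\chi$.* The directions of (6) satisfy $\zeta=-x$ and $(x,s-\eta)\in W$. In a complementary basis, the nonbasic variables with subscript $i$ are $(x_i,\eta_i)$, $(s_i,\zeta_i)$ or $(s_i,\eta_i)$. They prescribe either $x_i$ or $s_i-\eta_i$. These $n$ quantities must parametrize $W$, since otherwise some nonzero direction of (6) would vanish on all nonbasic variables.

Set one nonbasic variable to one and the others to zero. There are two possibilities.

- We have $(x,s-\eta)=0$, and the only nonzero entries are $s_i=\eta_i=1$ for one $i$.
- We have $(x,s-\eta)=\pm w^j$, and one of $s_i,\eta_i$ vanishes for every $i$.

In both cases all entries are at most $\chi(M)$ in absolute value.

*Every solution of the embedding solves (1).* Take a solution of (1) with minimal support. No nonzero vector of $W$ is supported there, so it is a basic solution $\bar z$ by Lemma 3.4(i). Substituting $z=(0,q)$ in (7) gives $\|\bar z\|_\infty\le(1+n\chi)/K\le1$. Hence $\bar z$ extends to a solution of (6) with $\eta=0$ and $2e/3\le\zeta\le3e$. By Lemma 2.1(i), every solution of (6) has $\eta=0$. In particular, the solution set of (6) is nonempty and bounded.

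So (A) holds in dimension $2n$, and (19) applies with $k\le2n$. In the situation of (ii), take $K=(200\gamma n\hat\chi)^{20}$. Then $k\le k_0+1$, which proves (ii).

For (i), first replace $(M,q)$ by the equivalent problem $(DMD,Dq)$ from Lemma 3.5. This preserves (2). We then guess $K$ by repeated squaring, as in [21], starting from $(200\gamma n)^{20}$. A trial is abandoned if (5) fails, if a proposed scale exceeds one, or if more than $4n$ scales have been proposed. Its output is accepted only if it solves the LCP.

For any value of $K$, these rules limit a trial to $O(n)$ phases and $O(Cn\log K)$ iterations. A trial succeeds at the latest for some $K\le(200\gamma n\chi(DMD))^{40}$. The values of $\log K$ form a geometric sequence, which gives (20). Each iteration, and the remaining work in each phase, takes $O(n^3)$ operations. □

For solvable monotone LCPs we obtain the following bounds.

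*Short-step method.* With $\tau=\Theta(1)$ and $\theta=1/(2\sqrt n)$, an exact solution is found in $O\big(n^{3/2}\log(n\chi^*)\big)$ iterations.

*Long-step method.* With $\tau=\Theta(n)$ and fixed $\theta$, an exact solution is found in $O\big(n^2\log(n\chi^*)\big)$ iterations.

**Remark 4.8**
For moderate accuracy the bounds of [14] are smaller than (20). If the starting point required there is available, the two methods can be run in alternation. An $\epsilon$-solution of a monotone LCP then takes $O(\sqrt n\,\min\{\log\frac n\epsilon,\ n\log(n\chi^*)\})$ short steps.

## 5. Applications

### 5.1. Bounds on the condition number

The *circuit imbalance* of a matrix is the largest ratio $|g_i/g_j|$ of nonzero entries of an elementary vector $g$ of its kernel [6]. Each $w^j$ is elementary, so $\chi(M)$ is at most the circuit imbalance of $[-M\ \ I]$. In particular, $\chi(M)=1$ if $M$ is totally unimodular.

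For LO in standard form, $W$ is $\ker A\oplus\operatorname{range}A^T$ up to a permutation of coordinates. Column scalings of $A$ correspond to symmetric scalings of $M$. The two summands have the same circuit imbalance, which is at most $\bar\chi_A$ [6]. Hence $\chi^*\le\bar\chi_A^*$.

Beyond LO, the restriction to complementary bases gives much more.

**Proposition 5.1**

(i) If $x^TMx\ge\lambda\|x\|^2$ for all $x$, where $\lambda>0$, then $\chi^*\le\|M\|_2/\lambda$.

(ii) Let $M=\begin{pmatrix}Q&-F^T\\F&0\end{pmatrix}$, where $\lambda I\preceq Q\preceq I$ and $\lambda>0$. Let $\Gamma$ be the circuit imbalance of $[I\ \ F^T]$. Then $\chi(M)\le3n\Gamma^2/\lambda$.

*Proof*
We use the identity $\operatorname{gap}(w^j)=w^j_{j'}$.

(i) Scale $M$ so that $\|M\|_2=1$, and write $w^j=(x,Mx)$. Then $\lambda\|x\|^2\le\|w^j\|_\infty\le\|x\|$, so $\|w^j\|_\infty\le1/\lambda$.

(ii) Write $w^j=(x,y,s,t)$, where $s+F^Ty=Qx$ and $t=Fx$. The basic components of $(s,y)$ belong to independent columns of $[I\ \ F^T]$, since a dependence would give a nonzero vector of $W$ vanishing on $N$. Extending these columns to a basis shows that $\|(s,y)\|_\infty\le\Gamma(1+\|Qx\|_1)$. Also $\|t\|_\infty\le\Gamma\|x\|_1$. Hence

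$$\lambda\|x\|^2\le x^TQx\le\|w^j\|_\infty\le\Gamma(1+\sqrt n\|x\|).$$

This gives $\|x\|\le2\sqrt n\,\Gamma/\lambda$, and the claim follows. □

For example, let $M=\begin{pmatrix}1&t\\t&1\end{pmatrix}$ with $0<t\le1/2$. Then $\chi^*\le3$. On the other hand, $(1,0,1,t)$ and $(0,1,t,1)$ are elementary vectors of $W$. So the circuit imbalance of $[-M\ \ I]$ is at least $1/t$ under every column scaling.

### 5.2. The CTA model

Continuous CTA [14, Section 5.1] perturbs the $n$ cells of a table by a vector $x$ subject to $Ax=0$ and to bounds on each $x_i$. The equations preserve the totals, and the bounds encode the protection levels. The $\ell_1$ model minimizes $\sum_iw_i|x_i|$, and the $\ell_2$ model minimizes $\sum_iw_ix_i^2$.

**Corollary 5.2**
Consider a feasible continuous CTA problem for a two-way table with fixed row and column totals, finite lower bounds and positive weights. In the real-number model, the short-step method solves the $\ell_1$ model exactly in $O(n^{3/2}\log n)$ iterations. It solves the $\ell_2$ model exactly in $O(n^{3/2}\log(n\,w_{\max}/w_{\min}))$ iterations. Neither bound depends on the cell values or the protection levels.

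*Proof*
Here $A$ is the incidence matrix of a bipartite graph, so it is totally unimodular. In the $\ell_1$ model, split $x$ into its positive and negative parts. In both models, shift the variables by their lower bounds and write each equation as two inequalities. The resulting constraint matrix $F$ is totally unimodular.

The optimality conditions form a solvable monotone LCP of dimension $O(n)$, with the block structure of Proposition 5.1(ii). In the $\ell_1$ model $Q=0$, so $M$ is totally unimodular and $\chi=1$. In the $\ell_2$ model we may take $Q=\operatorname{diag}(w)/w_{\max}$, and Proposition 5.1(ii) applies with $\Gamma=1$. Theorem 4.7 completes the proof. □

## 6. Concluding remarks

We have replaced the factor $\log\frac n\epsilon$ in the iteration bounds of [14] by a quantity that depends only on the matrix. The resulting method finds an exact solution of every solvable monotone LCP, including degenerate problems and problems without a strictly feasible point. Its condition number involves only principal pivots, so one theorem covers LO, positive definite LCPs and convex QO.

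The kernel function enters only through Lemma 2.2. Any other method with the same output guarantee can be used in line 5 of Figure 1.

The result is theoretical. The constants in (9) were chosen to keep the proofs short, and we make no claim about numerical performance or the bit length of the iterates. It would be interesting to know whether the exponent $3/2$ can be lowered, and whether the bound of Theorem 4.7(ii) can be attained without an estimate of $\chi$.

## References

1. W. Ai and S. Zhang. An $O(\sqrt nL)$ iteration primal-dual path-following method, based on wide neighborhoods and large updates, for monotone LCP. *SIAM J. Optim.*, 16:400–417, 2005.
2. X. Allamigeon, D. Dadush, G. Loho, B. Natura, and L. A. Végh. Interior point methods are not worse than Simplex. *Proc. FOCS*, 2022.
3. Y. Q. Bai, M. El Ghami, and C. Roos. A comparative study of kernel functions for primal-dual interior-point algorithms in linear optimization. *SIAM J. Optim.*, 15:101–128, 2004.
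4. A. Bouchet. Greedy algorithm and symmetric matroids. *Math. Program.*, 38:147–159, 1987.
5. R. W. Cottle, J.-S. Pang, and R. E. Stone. *The Linear Complementarity Problem*. Academic Press, 1992.
6. D. Dadush, S. Huiberts, B. Natura, and L. A. Végh. A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix. *Proc. STOC*, 2020; arXiv:1912.06252.
7. D. Dadush, B. Natura, and L. A. Végh. Revisiting Tardos's framework for linear programming: faster exact solutions using approximate solvers. *Proc. FOCS*, 2020; arXiv:2009.04942.
8. A. Frank and É. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica*, 7:49–65, 1987.
9. F. Granot and J. Skorin-Kapov. Towards a strongly polynomial algorithm for strictly convex quadratic programs: an extension of Tardos' algorithm. *Math. Program.*, 46:225–236, 1990.
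10. D. den Hertog, C. Roos, and T. Terlaky. The linear complementarity problem, sufficient matrices, and the criss-cross method. *Linear Algebra Appl.*, 187:1–14, 1993.
11. T. Illés, J. Peng, C. Roos, and T. Terlaky. A strongly polynomial rounding procedure yielding a maximally complementary solution for $P_*(\kappa)$ linear complementarity problems. *SIAM J. Optim.*, 11:320–340, 2000.
12. M. Kojima, N. Megiddo, T. Noma, and A. Yoshise. *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*. Lecture Notes in Computer Science 538, Springer, 1991.
13. M. Kojima, S. Mizuno, and A. Yoshise. A polynomial-time algorithm for a class of linear complementarity problems. *Math. Program.*, 44:1–26, 1989.
14. G. Lesaja, A. Oganian, T. Williams, I. Iacob, and M. Iqbal. Interior-point methods for monotone linear complementarity problems based on the new kernel function with applications to control tabular adjustment problem. *Stat. Optim. Inf. Comput.*, 13:900–921, 2025.
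15. G. Lesaja and C. Roos. Unified analysis of kernel-based interior-point methods for $P_*(\kappa)$-linear complementarity problems. *SIAM J. Optim.*, 20(6), 2010.
16. H. Ma, L. A. Végh, and A. Vladu. Newton steps are faster for linear complementarity problems. arXiv:2611.07815, 2026.
17. J. Peng, C. Roos, and T. Terlaky. *Self-Regularity: A New Paradigm for Primal-Dual Interior-Point Algorithms*. Princeton University Press, 2002.
18. R. T. Rockafellar. The elementary vectors of a subspace of $R^N$. In *Combinatorial Mathematics and Its Applications*, pages 104–127. University of North Carolina Press, 1969.
19. *Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations*. Preprint, arXiv:2612.15390, 2026.
20. É. Tardos. A strongly polynomial algorithm to solve combinatorial linear programs. *Oper. Res.*, 34:250–256, 1986.
21. S. A. Vavasis and Y. Ye. A primal-dual interior point method whose running time depends only on the constraint matrix. *Math. Program.*, 74:79–120, 1996.
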